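\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\thm}[1]{\medskip\noindent{\bf Theorem #1}:}
\newcommand{\pf}{\medskip\noindent{\bf Proof}: }
\newcommand{\qed}{\hfill$\square$\medskip}
\numberwithin{equation}{section}

\title{The Least Entropy Produced by Convolution \\ on Unimodular Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolution with a probability density cannot lower entropy on a unimodular Lie group. Here the least possible increase is computed exactly, on every connected unimodular Lie group, as a function of the entropy of that density, provided that this entropy is below a threshold depending on the group. The least increase is zero if the group is compact or has a noncompact closed amenable normal subgroup. On all other groups, including the noncompact semisimple groups with finite center of any rank, it is positive. It is then realized by densities proportional to $e^{-s\psi}$, where $\psi(g)$ is the Kullback-Leibler divergence by which $g$ displaces the uniform measure on the flag manifold. The same argument gives the optimal constant in the Kunze-Stein inequality $L^{m'}*L^r\subseteq L^r$ on these groups, for $1<r\le 2$ and all sufficiently large $m$. The thresholds come from a compactness argument and are not explicit.
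\end{abstract}

\section{Introduction}

Information theory on Lie groups starts from the observation that multiplying independent random group elements increases disorder. Johnson and Suhov \cite{JS} used this on compact groups. Chirikjian \cite[Theorem 3.1]{Chir} proved on every unimodular Lie group $G$ that the entropy $S(f)=-\int_G f\log f\,dg$ of probability density functions (pdfs) satisfies
\begin{equation}\label{old}
S(f_1*f_2)\ge\max\{S(f_1),S(f_2)\}.
\end{equation}
The present paper asks how much can be added to $S(f_2)$ in (\ref{old}) when $S(f_1)$ is known. The best possible amount is
$$\Gamma_G(a)=\inf\{S(f_1*f_2)-S(f_2)\,:\,S(f_1)=a,\ S(f_2)\mbox{ finite}\}.$$
Inversion in $G$ exchanges the two factors, so the same function serves for either order. On $\IR^n$ it vanishes identically.

Let $G$ be a noncompact connected semisimple Lie group with finite center. Let $\nu$ be the uniform measure on its flag manifold, and put
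$$\psi(g)=D_{KL}(g\nu\,\|\,\nu),\qquad Z(s)=\int_Ge^{-s\psi(g)}\,dg.$$
The main result (Theorem 5.1) is that there is an $s_0=s_0(G)$ such that, for all $s\ge s_0$ and all pdfs of finite entropy,
\begin{equation}\label{new}
S(f_1*f_2)\ \ge\ S(f_2)+\frac{S(f_1)-\log Z(s)}{s},
\end{equation}
and that the constant $Z(s)$ is optimal. No symmetry or commutation of the pdfs is assumed. This gives the exact value of $\Gamma_G(a)$ for all $a$ below a threshold, and Theorem 6.1 completes the answer in that range for all connected unimodular Lie groups. The number $s_0$ is not computed, and (\ref{new}) is not claimed for $1<s<s_0$.

Several bodies of work bear on this question, and it is useful to say what each provides. The first concerns entropy powers. Following Satomi \cite{Sat}, Wu and Yang \cite{WY} recently found the sharp constants in Young's inequality on second countable locally compact groups. By Lieb's differentiation argument \cite{Lieb}, these yield an entropy power inequality in dimension $d=\dim G/K$, where $K$ is a maximal compact subgroup. Its counterpart for sets is the Brunn-Minkowski inequality of Jing, Tran and Zhang \cite{JTZ}. Compact groups are studied in \cite{GKSW}. The gain guaranteed by the entropy power inequality is $\frac d2\log(1+e^{2(S(f_1)-S(f_2))/d})$. This is the better bound when $S(f_2)$ is very negative, but it tends to zero as $S(f_2)\to\infty$, and so it gives only $\Gamma_G\ge0$.

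The second is the Kunze-Stein phenomenon \cite{KS,Cow}, with its endpoint forms in real rank one \cite{Cow2,Ion}. It implies (\ref{new}) for every $s>1$ with an unspecified constant in place of $Z(s)$. To my knowledge, the optimal constant has not previously been found for a simple group of real rank two or more, either in (\ref{new}) or in the Kunze-Stein inequality. Sharp bounds of a similar kind are known for matrix coefficients in certain spaces of holomorphic functions \cite{Lieb,Kul}, where quite different tools are available.

The third is the entropy of boundary actions, which originates with Furstenberg \cite{Fur}. Sayag and Shalom \cite{SS} minimized such entropies on discrete groups for a fixed step distribution. Here the step distribution varies as well, subject only to its entropy.

The proof moves the problem to the flag manifold, as in Herz's majorization principle \cite{Herz}. It then follows the two-step pattern of Bianchi and Egnell \cite{BE}: a compactness argument shows that serious competitors lie near the proposed optimizers, and a second-order estimate disposes of those that do. The difficulty is that competitors can degenerate in many ways in higher rank. This is handled by showing that the group elements which nearly preserve a competitor can be conjugated into a fixed compact set.

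Section \ref{rev} reviews the necessary background. Section \ref{rig} contains the compactness argument and Section \ref{div} the second-order estimates. Section \ref{main} derives the entropy and convolution inequalities, and Section \ref{other} treats the remaining groups.

\section{A Brief Review of Semisimple Groups and Their Flag Manifolds}\label{rev}

\subsection{Two Examples}\label{ex}

\subsubsection{Example 1: The Group $SL(2,\IR)$}

The flag manifold is the boundary circle of the hyperbolic disc. An element $g$ carries the uniform measure to the Poisson kernel of a point $z$ of the disc, and
$$\psi(g)=-\log(1-|z|^2)=\log\frac{{\rm tr}(gg^T)+2}{4}.$$
The set of $z$ with $\psi\le t$ has hyperbolic area $4\pi(e^t-1)$. Haar measure can therefore be normalized so that $\{\psi\le t\}$ has measure $e^t-1$, and then $Z(s)=1/(s-1)$.

\subsubsection{Example 2: The Group $SL(n,\IC)$}

The flag manifold consists of the complete flags in $\IC^n$. Let $e^{x_1},\dots,e^{x_n}$ be the singular values of $g$. Differentiating the formula for spherical functions on complex groups \cite[Ch.~IV]{Hel} in the spectral parameter gives
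$$\psi(g)=2\sum_{i<j}\big[(x_i-x_j)\coth(x_i-x_j)-1\big].$$

\subsection{The General Setting}

Until the end of Section \ref{div}, $G$ is a nontrivial connected semisimple Lie group with trivial center and no compact factors. The structure theory used can be found in \cite{Hel,Kna}. The Haar measure of a set $E$ is written $|E|$. Positive constants $c,C$ depend only on $G$ and its Haar measure unless stated otherwise.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition, $G=KAN$ an Iwasawa decomposition, and $d=\dim\mathfrak p$. The group $K$ is connected, and every compact subgroup is conjugate into it. Each $g$ is uniquely $k\exp X$ with $k\in K$ and $X\in\mathfrak p$. Put $|g|=\|X\|$, using the Killing form; this is the distance by which $g$ moves the base point of $G/K$. In these coordinates Haar measure has a smooth positive density that depends only on $X$ and grows at most exponentially.

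The flag manifold is $B=G/P$, where $P\supset AN$ is a minimal parabolic subgroup. The group $K$ acts transitively on $B$, with invariant probability measure $\nu$, and $G$ has an open orbit of full measure in $B\times B$. Densities on $B$ are taken with respect to $\nu$. The image of a density $p$ under $g$ is the density $g\cdot p$ given by
$$(g\cdot p)(g\eta)=p(\eta)\,e^{b(g,\eta)}.$$
Here $b(g,kP)=2\rho(\sigma)$ when $gk\in K\exp(\sigma)N$, and $\rho$ is half the sum of the positive roots with multiplicity. The function $b$ is real analytic, and
\begin{equation}\label{coc}
b(gh,\eta)=b(g,h\eta)+b(h,\eta),\qquad b(k,\eta)=0,\qquad |b(g,\eta)|\le C|g|.
\end{equation}
For $\|X\|\le1$,
\begin{equation}\label{score}
b(k\exp X,\eta)=\langle X,\theta(\eta)\rangle+O(\|X\|^2),
\end{equation}
where $\theta(kP)=\Ad(k)H_{2\rho}$ and $H_{2\rho}$ is the vector dual to $2\rho$. One has $\int\theta\,d\nu=0$. The Fisher information matrix $F=\int\theta\theta^Td\nu$ is positive definite on $\mathfrak p$, because $H_{2\rho}$ has a nonzero component in each simple factor, and $K$ acts irreducibly on the part of $\mathfrak p$ in each factor.

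The formula $(\pi(g)u)(\eta)=u(g^{-1}\eta)e^{-b(g^{-1},\eta)/2}$ defines an orthogonal representation on real $L^2(B)$, and $\pi(g)\sqrt p=\sqrt{g\cdot p}$. Unmarked norms of functions are $L^2(B)$ norms. Harish-Chandra's function $\Xi(g)=\langle\pi(g)1,1\rangle$ is less than $1$ off $K$ and satisfies $\Xi(g)\le Ce^{-c|g|}$.

\subsection{Divergences}

For $\frac12\le\alpha<1$ write $\beta=1-\alpha$. The R\'enyi divergence is
$$D_\alpha(p\|q)=-\frac1\beta\log\int p^\alpha q^\beta,$$
and $D_1=D_{KL}$. These divergences are nondecreasing in $\alpha$, tend to $D_1$ as $\alpha\uparrow1$, and do not increase when the same map or random transformation is applied to both arguments \cite{vEH}. In particular,
\begin{equation}\label{hell}
\|\sqrt p-\sqrt q\|^2\le-2\log\langle\sqrt p,\sqrt q\rangle\le D_\alpha(p\|q).
\end{equation}
Define $\psi_\alpha(g)=D_\alpha(g\cdot1\|1)$, so that
$$\psi_\alpha(g)=-\frac1\beta\log\int_Be^{-\beta b(g,\eta)}d\nu(\eta),\qquad\psi(g)=\psi_1(g)=\int_Bb(g,\eta)\,d\nu(\eta).$$
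These functions are $K$-bi-invariant, and are jointly analytic in $(\alpha,g)$. From (\ref{score}) and $\int e^{-b}d\nu=1$,
$$\psi_\alpha(k\exp X)=\frac\alpha2\langle FX,X\rangle+O(\|X\|^3).$$
Since $-2\log\Xi\le\psi_\alpha\le C|g|$, it follows that
\begin{equation}\label{size}
c\min\{|g|,|g|^2\}\le\psi_\alpha(g)\le C\min\{|g|,|g|^2\}.
\end{equation}
For small $X$ the radial derivative of $\psi_\alpha(\exp X)$ is at least $c\|X\|$. Polar coordinates in $\mathfrak p$ then give, for small $t$ and $0\le h\le t/2$,
\begin{equation}\label{vol}
|\{\psi_\alpha\le t\}|\ge ct^{d/2},\qquad|\{|\psi_\alpha-t|\le h\}|\le Ch\,t^{d/2-1}.
\end{equation}
All of these bounds are uniform in $\alpha\in[\frac12,1]$.

\subsection{Four Results from the Literature}

\begin{itemize}
\item[(A)] \emph{The Kunze-Stein phenomenon} \cite{Cow}. For each $m>2$,
$$\int_G|\langle\pi(g)u,v\rangle|^m\,dg\le C_m\|u\|^m\|v\|^m.$$
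(The result applies to $\pi$ because $P$ is amenable, so that $\pi$ is weakly contained in the regular representation.) These matrix coefficients are uniformly continuous, and hence also vanish at infinity.
\item[(B)] \emph{The Brunn-Minkowski inequality} \cite[Theorem 1.1]{JTZ}. Compact sets $U,V\subset G$ of positive measure satisfy $|UV|^{1/d}\ge|U|^{1/d}+|V|^{1/d}$.
\item[(C)] \emph{Bochi's inequality} \cite[Theorem B]{Boc}. There are $j_0$ and $C$, depending only on $n$, such that every bounded set $\Sigma$ of $n\times n$ matrices satisfies
$$\lim_{j\to\infty}\sup_{T\in\Sigma^j}\|T\|^{1/j}\le C\max_{j\le j_0}\sup_{T\in\Sigma^j}{\rm spr}(T)^{1/j},$$
where ${\rm spr}$ is the spectral radius. Below, $n=\dim\mathfrak g$.
\item[(D)] \emph{Herz's formula} \cite{Herz}. Let $1<r\le2$, $1/r+1/r'=1$, and $\Xi_r(g)=\int_Be^{-b(g,\eta)/r'}d\nu(\eta)$. If $f\ge0$ is $K$-bi-invariant, the norm of $u\mapsto f*u$ on $L^r(G)$ is $\int_Gf\,\Xi_r\,dg$.
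\end{itemize}

\section{Almost Invariant Densities on the Flag Manifold}\label{rig}

For a unit vector $u\in L^2(B)$ let
$$U_\tau(u)=\{g\in G:\|\pi(g)u-u\|\le\tau\}.$$
These sets satisfy $U_\tau U_{\tau'}\subseteq U_{\tau+\tau'}$. For $0<\tau\le1$ they are compact symmetric neighborhoods of the identity, and $|U_1(u)|\le C$, by (A). For $u=1$ the measure of $U_\tau$ is of order $\tau^d$. This section shows that a nonnegative $u$ can do comparably well at a small scale only if it is close to a translate of $1$.

\subsection{The Group Averages Out Oscillation}

\thm{3.1} If $w_n\to0$ weakly in $L^2(B)$ and $Y\subset G$ is compact, then $\int_Y\langle\pi(g)w_n,w_n\rangle^2dg\to0$.

\pf Take a smooth, compactly supported, $K$-bi-invariant $\chi\ge0$ with $\chi\ge1$ on $Y$, and put
$$k_n(\xi,\eta)=\int_G\chi(g)\,(\pi(g)w_n)(\xi)\,(\pi(g)w_n)(\eta)\,dg.$$
The integral to be estimated is at most
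$$\iint k_n(\xi,\eta)w_n(\xi)w_n(\eta)\,d\nu\,d\nu\le\|k_n\|_{L^2(B\times B)}\|w_n\|^2.$$
By $K$-invariance, $\int\chi(g)w_n(g^{-1}\xi)^2dg=\|w_n\|^2\int\chi$ for every $\xi$. Since $b$ is bounded on the support of $\chi$, the Cauchy-Schwarz inequality shows that the $k_n$ are uniformly bounded.

If $(\xi,\eta)$ is in the open orbit, the map $g\mapsto(g^{-1}\xi,g^{-1}\eta)$ is a submersion. It carries smooth compactly supported densities to smooth compactly supported densities. So $k_n(\xi,\eta)$ is the inner product of $w_n\otimes w_n$ with a bounded function on $B\times B$ that does not depend on $n$. As $w_n\otimes w_n\to0$ weakly, $k_n\to0$ almost everywhere, and therefore in $L^2(B\times B)$. \qed

\subsection{Sets of Slow Growth Are Conjugate to Bounded Sets}

The next proof combines Ruzsa's covering argument (see \cite{Tao}) with the geometric use of (C) due to Breuillard and Fujiwara \cite{BF}. They are linked by the modular functions of parabolic subgroups.

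\thm{3.2} For each $M\ge1$ there is a compact set $Y\subset G$ with the following property. If $U$ is a compact symmetric neighborhood of the identity and $W=U^{j_0}$ satisfies $|W^6|\le M|W|$, then $h^{-1}Uh\subseteq Y$ for some $h\in G$.

\pf Choose a maximal family of points $x_i\in W^5$ for which the sets $x_iW$ are disjoint. There are at most $M$ of them, and the sets $x_iW^2$ cover $W^5$.

Let $H$ be a closed subgroup, with left Haar measure $\mu$. If $y_i\in x_iW^2\cap H$, then $x_iW^2\cap H\subseteq y_i(W^4\cap H)$. Hence
$$\mu(W^5\cap H)\le M\mu(W^4\cap H),$$
and both sides are finite and positive. For $g\in W\cap H$ we have $(W^4\cap H)g^{\pm1}\subseteq W^5\cap H$. So the modular function of $H$ lies between $1/M$ and $M$ at $g$. That is,
\begin{equation}\label{mod}
\big|\det\Ad(g)|_{\mathfrak h}\big|\le M\qquad(g\in W\cap H).
\end{equation}

Now fix $g\in W$, and let $\exp X_0$ be the hyperbolic factor in its Jordan decomposition. Let $\mathfrak h$ be the sum of the eigenspaces of ${\rm ad}\,X_0$ with nonnegative eigenvalues. This subalgebra contains $X_0$, and so is its own normalizer in $\mathfrak g$. Its normalizer $H$ in $G$ is thus a closed subgroup with Lie algebra $\mathfrak h$, and $g\in H$. The eigenvalues of $\Ad(g)$ on $\mathfrak h$ are exactly those of its eigenvalues that have modulus at least one. By (\ref{mod}), ${\rm spr}\,\Ad(g)\le M$.

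Since $U^j\subseteq W$ for $j\le j_0$, (C) shows that
$$\|x\|'=\sup_{j\ge0}\ \sup_{g\in U^j}(2CM)^{-j}\|\Ad(g)x\|$$
is a finite norm on $\mathfrak g$. In this norm each $\Ad(g)$, $g\in U$, has operator norm at most $2CM$. By John's ellipsoid theorem there is an inner product $y$ on $\mathfrak g$ for which these operator norms are at most $2CM\sqrt{\dim\mathfrak g}$.

The inner products on $\mathfrak g$ form the nonpositively curved symmetric space $GL(\mathfrak g)/O(\mathfrak g)$. Because $U$ is symmetric, each $g\in U$ moves $y$ by a distance bounded in terms of $M$. The space $G/K$ is embedded there as a complete, totally geodesic, $G$-invariant submanifold. The nearest-point projection onto it is $G$-equivariant and does not increase distances. If $hK$ is the projection of $y$, then $|h^{-1}gh|$ is bounded in terms of $M$ for all $g\in U$. \qed

\subsection{Rigidity of the Uniform Density}

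\thm{3.3} Given $\varepsilon,\kappa>0$, there is a $\tau_0>0$ such that every nonnegative unit vector $u$ with $\inf_g\|\pi(g)u-1\|\ge\varepsilon$ satisfies
$$|U_\tau(u)|\le\kappa\tau^d\qquad(0<\tau\le\tau_0).$$

\pf Suppose instead that there are such vectors $u_n$, and numbers $\tau_n\to0$, with $|U_{\tau_n}(u_n)|>\kappa\tau_n^d$. For fixed $\tau\le1$ and large $n$, (B) gives
\begin{equation}\label{allscales}
|U_\tau(u_n)|\ge\lfloor\tau/\tau_n\rfloor^d\,|U_{\tau_n}(u_n)|\ge\kappa(\tau/2)^d.
\end{equation}
Put $\tau_*=1/(6j_0)$. The set $U=U_{\tau_*}(u_n)$ has measure bounded below, while $U^{6j_0}\subseteq U_1(u_n)$ has measure bounded above. Theorem 3.2 therefore applies, with $M$ independent of $n$. Since $U_\tau(\pi(h^{-1})u)=h^{-1}U_\tau(u)h$, each $u_n$ may be replaced by a translate so that all the sets $U_{\tau_*}(u_n)$ lie in one compact set $Y$.

Pass to a subsequence with a weak limit $u\ge0$. Apply Theorem 3.1 to $u_n-u$, and bounded convergence to the cross terms. This shows that $\langle\pi(g)u_n,u_n\rangle\to\langle\pi(g)u,u\rangle$ in $L^2(Y)$. On $U_\tau(u_n)$ the former function is at least $1-\tau^2/2$. So (\ref{allscales}) implies
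$$|\{g\in Y:\langle\pi(g)u,u\rangle\ge1-\tau^2\}|\ge\kappa(\tau/2)^d\qquad(0<\tau\le\tau_*).$$
Letting $\tau\to0$ shows that $\|u\|=1$, so $u_n\to u$ in norm. The same inequality now reads
\begin{equation}\label{lower}
|U_{\sqrt2\tau}(u)|\ge\kappa(\tau/2)^d.
\end{equation}

Let $H$ be the stabilizer of $u$. It is compact, being a closed subset of $U_1(u)$. Choose a complement $\mathfrak m$ of its Lie algebra in $\mathfrak g$. For each nonzero $X\in\mathfrak m$ there is a smooth vector $w$ with $\langle u,d\pi(X)w\rangle\ne0$. Otherwise $\langle u,\pi(\exp tX)w\rangle$ would be constant in $t$ for every smooth $w$, and $\exp tX$ would fix $u$. Finitely many smooth vectors $w_i$ can therefore be chosen so that the smooth map $X\mapsto(\langle\pi(\exp X)u,w_i\rangle)_i$ on $\mathfrak m$ has injective differential at $0$. Thus, with $c_u>0$ depending on $u$,
$$\|\pi(\exp X)u-u\|\ge c_u\|X\|\qquad\mbox{for small }X\in\mathfrak m.$$

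The compact sets $U_\tau(u)$ decrease to $H$. For small $\tau$ their elements consequently have the form $\exp(X)h$ with $h\in H$, $X\in\mathfrak m$ and $\|X\|\le\tau/c_u$. Hence $|U_\tau(u)|=O(\tau^{\dim\mathfrak m})$. Comparison with (\ref{lower}) gives $\dim\mathfrak m\le d$, that is, $\dim H\ge\dim K$. So $H$ is a conjugate of $K$. Some translate $\pi(g)u$ is then $K$-invariant, and must equal $1$. This gives $\|\pi(g)u_n-1\|\to0$, a contradiction. \qed

\section{Divergence Between Shifted Densities}\label{div}

Fix densities $p,q$ on $B$, and write
$$D(g)=D_\alpha(g\cdot p\,\|\,q),\qquad\phi(g)=\langle\pi(g)\sqrt p,\sqrt q\rangle,\qquad\varepsilon^2=\|\sqrt p-1\|^2+\|\sqrt q-1\|^2.$$
By (\ref{hell}) and the triangle inequality,
\begin{equation}\label{phi}
e^{-D}\le\phi^2,\qquad\phi\le\Xi+2\varepsilon.
\end{equation}
Replacing $p$ and $q$ by $g_1\cdot p$ and $g_2\cdot q$ changes $D(g)$ into $D(g_2^{-1}gg_1)$. By unimodularity this does not affect the integral of any function of $D$. Let $\delta=\delta(p,q)\le2$ be the least value of $\varepsilon$ over all such replacements. The minimum exists because matrix coefficients vanish at infinity.

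\subsection{A Tangent Inequality}

Call $p$ \emph{centered} if $\int\theta p\,d\nu=0$. For a function $T$ on $G$, let
$$\overline T(g)=\int_K\int_KT(k_1gk_2)\,dk_1\,dk_2,$$
with $dk$ of total mass one. The functions $T$ and $\overline T$ have the same integral against any $K$-bi-invariant weight.

\thm{4.1} For $\frac12\le\alpha<1$ there are functions $L$ and $R\ge0$ on $G$ such that $D\ge\psi_\alpha+L+R$ and the following hold, with constants independent of $\alpha,p,q$:
\begin{itemize}
\item[(a)] $\overline L=0$ and $|L(g)|\le C\varepsilon e^{C|g|}$;
\item[(b)] if $p$ and $q$ are centered, then $|L(g)|\le C\varepsilon\psi_\alpha(g)$ for $|g|\le1$;
\item[(c)] $\overline R\ge\varepsilon^2/2$, and $R(g)\le C\varepsilon^2$ for $|g|\le1$.
\end{itemize}

\pf Let $\lambda_g$ be the probability measure on $B$ with density $e^{\beta(\psi_\alpha(g)-b(g,\eta))}$. By (\ref{coc}), its image $g\lambda_g$ has density $e^{\beta\psi_\alpha(g)-\alpha b(g^{-1},\eta)}$. A change of variables gives
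$$D(g)=\psi_\alpha(g)-\frac1\beta\log\int_Bp(\eta)^\alpha q(g\eta)^\beta\,d\lambda_g(\eta).$$
The arithmetic-geometric mean inequality, in the refined form of \cite{KM}, gives
$$x^\alpha y^\beta\le(1-2\beta)x+2\beta\sqrt{xy}=\alpha x+\beta y-\beta(\sqrt x-\sqrt y)^2.$$
Together with $-\log z\ge1-z$, this yields $D\ge\psi_\alpha+L+R$, where
\begin{align*}
L(g)&=-\frac\alpha\beta\int(p-1)\,d\lambda_g-\int(q-1)\,d(g\lambda_g),\\
R(g)&=\int\big(\sqrt{p(\eta)}-\sqrt{q(g\eta)}\big)^2d\lambda_g(\eta).
\end{align*}
Replacing $g$ by $k_1gk_2$ amounts to replacing $p(\eta)$ by $p(k_2^{-1}\eta)$ and $q(\eta)$ by $q(k_1\eta)$. Since $K$ is transitive on $B$, averaging gives
$$\overline L=0,\qquad\overline R=2-2xy,\qquad\mbox{where }x=\int\sqrt p\,d\nu,\quad y=\int\sqrt q\,d\nu.$$
As $x,y\le1$, we have $2-2xy\ge2-x-y=\varepsilon^2/2$. For $|g|\le1$ the densities of $\lambda_g$ and $g\lambda_g$ are bounded, which gives $R\le C\varepsilon^2$. This proves (c).

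Because $p-1$ and $q-1$ have integral zero,
$$L(g)=-\int(p-1)\Lambda_g\,d\nu-\int(q-1)\Lambda'_g\,d\nu,$$
where
$$\Lambda_g=\frac\alpha\beta\big(e^{\beta(\psi_\alpha(g)-b(g,\cdot))}-1\big),\qquad\Lambda'_g=e^{\beta\psi_\alpha(g)-\alpha b(g^{-1},\cdot)}-1.$$
Both functions are bounded by $Ce^{C|g|}$, uniformly in $\beta$. Also $\|p-1\|_1\le2\varepsilon$ and $\|q-1\|_1\le2\varepsilon$. This proves (a).

For $g=k\exp X$ with $\|X\|\le1$ we have $g^{-1}=k^{-1}\exp(-\Ad(k)X)$. So (\ref{score}) and (\ref{size}) give, uniformly in $\beta$,
$$\Lambda_g=-\alpha\langle X,\theta\rangle+O(\|X\|^2),\qquad\Lambda'_g=\alpha\langle\Ad(k)X,\theta\rangle+O(\|X\|^2).$$
The linear terms contribute nothing to $L$ when $p$ and $q$ are centered. Now (b) follows from (\ref{size}). \qed

\subsection{The Uniform Density Is Optimal at Small Scales}

Write $x_+=\max\{x,0\}$. The normalization of the center of mass in the next proof is a local version of Hersch's device \cite{Her}.

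\thm{4.2} There are $c>0$ and $t_0\in(0,1]$ such that, for all densities $p,q$, all $\alpha\in[\frac12,1]$ and all $0<t\le t_0$,
\begin{equation}\label{trunc}
\int_G(t-D)_+\,dg\le\int_G(t-\psi_\alpha)_+\,dg-c\,t^{d/2}\min\{\delta^2,t\}.
\end{equation}

\pf It suffices to treat $\alpha<1$, since the case $\alpha=1$ then follows by dominated convergence.

\emph{Step 1: centering.} Consider the map $J_p(X)=\int\theta(\exp(X)\eta)\,p(\eta)\,d\nu(\eta)$ from $\mathfrak p$ to itself. By (\ref{score}), $J_1(0)=0$ and the differential of $J_1$ at $0$ is $F$. The $C^1$ norm of $J_p-J_1$ on the unit ball is at most $C\|p-1\|_1$. So if $\|\sqrt p-1\|$ is small, $X\mapsto X-F^{-1}J_p(X)$ is a contraction of a small fixed ball, with Lipschitz constant $\frac12$. Its fixed point satisfies $\|X\|\le C\|\sqrt p-1\|$, and $\exp(X)\cdot p$ is centered. Moreover, $\|\pi(\exp X)1-1\|\le C\|X\|$. The same applies to $q$. Thus, if $\delta$ is small enough, we may assume that $p$ and $q$ are centered and that $\delta\le\varepsilon\le C\delta$.

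\emph{Step 2: small $\delta$.} On $\{|g|\ge1\}$ the function $\Xi$ is bounded away from $1$. By (\ref{phi}), if $\varepsilon$ and $t$ are small then both integrands in (\ref{trunc}) vanish there. On $\{|g|\le1\}$, Theorem 4.1(b) gives $|L|\le C_1\varepsilon\psi_\alpha$, and we may assume $C_1\varepsilon\le\frac14$.

Where $\psi_\alpha\le t/3$ we have $t-\psi_\alpha-L\ge t/2$. Hence
$$(t-D)_+\le(t-\psi_\alpha-L)_+-{\bf1}_{\{\psi_\alpha\le t/3\}}\min\{R,t/2\}.$$
Also,
$$(t-\psi_\alpha-L)_+\le(t-\psi_\alpha)_+-L\,{\bf1}_{\{\psi_\alpha<t\}}+|L|\,{\bf1}_{\{|t-\psi_\alpha|\le|L|\}}.$$
The middle term on the right integrates to zero, because $\overline L=0$. Where the last term is nonzero we have $\psi_\alpha\le2t$, and so $|L|\le2C_1\varepsilon t\le t/2$. By (\ref{vol}), the integral of that term is at most $C\varepsilon^2t^{d/2+1}$.

If $\varepsilon>0$, Theorem 4.1(c) gives $\min\{R,t/2\}\ge R\min\{1,t/(2C\varepsilon^2)\}$. So the $K\times K$ average of $\min\{R,t/2\}$ is at least $c\min\{\varepsilon^2,t\}$. Using (\ref{vol}) again,
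$$\int_G(t-D)_+\,dg\le\int_G(t-\psi_\alpha)_+\,dg+t^{d/2}\big(C\varepsilon^2t-c\min\{\varepsilon^2,t\}\big).$$
Since $\varepsilon^2t=\max\{\varepsilon^2,t\}\min\{\varepsilon^2,t\}$, the negative term dominates when $\varepsilon$ and $t$ are small. This proves (\ref{trunc}) for $\delta\le\delta_0$ and $t\le t_1$, where $\delta_0,t_1>0$ depend only on $G$.

\emph{Step 3: $\delta>\delta_0$.} One of $\sqrt p,\sqrt q$ is now at distance at least $\delta_0/\sqrt2$ from every translate of $1$. Let $E=\{D\le t\}$. If $g,g_0\in E$, then (\ref{hell}) and the triangle inequality give
$$g_0^{-1}g\in U_{2\sqrt t}(\sqrt p),\qquad gg_0^{-1}\in U_{2\sqrt t}(\sqrt q).$$
By Theorem 3.3, for any given $\kappa>0$ we have $|E|\le\kappa(2\sqrt t)^d$ once $t$ is below a bound depending only on $\kappa$ and $G$. The left side of (\ref{trunc}) is then at most $2^d\kappa\,t^{d/2+1}$. On the other hand, $\int(t-\psi_\alpha)_+dg\ge ct^{d/2+1}$ by (\ref{vol}). Choosing $\kappa$ with $2^d\kappa\le c/2$ completes the proof. \qed

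\subsection{Exponential Integrals}

\thm{4.3} There are $c>0$ and $s_0>1$ such that, for all densities $p,q$, all $\alpha\in[\frac12,1]$ and all $s\ge s_0$,
$$\int_Ge^{-sD_\alpha(g\cdot p\|q)}\,dg\le\int_Ge^{-s\psi_\alpha(g)}\,dg-c\,s^{-d/2}\delta(p,q)^2.$$

\pf Again it suffices to take $\alpha<1$. Translate $p$ and $q$ so that $\varepsilon=\delta$. If $\delta=0$ there is nothing to prove. For $x\ge0$,
$$e^{-sx}=s^2\int_0^{t_0}(t-x)_+e^{-st}\,dt+\Phi(x),\qquad\Phi(x)=s^2\int_{t_0}^\infty(t-x)_+e^{-st}\,dt.$$
Apply Theorem 4.2 to the first term, using $\min\{\delta^2,t\}\ge\delta^2t/4$. For $s\ge1/t_0$ this gives
\begin{equation}\label{split}
\int_G\big(e^{-sD}-e^{-s\psi_\alpha}\big)dg\le-cs^{-d/2}\delta^2+\int_G\big(\Phi(D)-\Phi(\psi_\alpha)\big)dg.
\end{equation}

Let $s_1\ge2$ be a constant to be fixed below, let $s\ge2s_1$, and put $\omega=s^2e^{-st_0/2}$. The function $\Phi$ is defined on all of $\IR$, where it is nonnegative and decreasing. Its derivative is Lipschitz, and $\Phi''(x)=s^2e^{-sx}{\bf1}_{\{x>t_0\}}$ almost everywhere. Therefore $\Phi''$, and by two integrations also $\Phi$, are at most $\omega e^{-s_1x}$.

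By Theorem 4.1(a), $|L(g)|\le C_2\delta e^{C_2|g|}$ for some constant $C_2$. Let $\Omega$ be the bounded $K$-bi-invariant set where $C_2\delta e^{C_2|g|}\le1$. On $\Omega$, Taylor's formula gives
$$\Phi(D)\le\Phi(\psi_\alpha+L)\le\Phi(\psi_\alpha)+\Phi'(\psi_\alpha)L+\omega e^{s_1}e^{-s_1\psi_\alpha}L^2.$$
The linear term integrates to zero over $\Omega$. By (\ref{size}), if $s_1$ is large then the integral of $e^{-s_1\psi_\alpha+2C_2|g|}$ over $G$ is bounded uniformly in $\alpha$. The last term then contributes at most $C\omega\delta^2$.

Off $\Omega$ we have $e^{-|g|}<(C_2\delta)^{1/C_2}$. So (\ref{phi}) and the decay of $\Xi$ give $\phi\le C\delta^{c_2}$ there, for a constant $c_2>0$. Fix $s_1$ large enough that also $c_2(2s_1-3)\ge2$. By (\ref{phi}) and (A),
$$\int_{G\setminus\Omega}\Phi(D)\,dg\le\omega\int_{G\setminus\Omega}\phi^{2s_1}dg\le\omega(C\delta^{c_2})^{2s_1-3}\int_G\phi^3dg\le C\omega\delta^2.$$
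The last integral in (\ref{split}) is thus at most $Cs^2e^{-st_0/2}\delta^2$. For large $s$ this is less than half of $cs^{-d/2}\delta^2$. \qed

\section{The Entropy Produced by Convolution}\label{main}

In this section $G$ is any connected Lie group with a compact normal subgroup whose quotient is of the kind considered so far. Such a group is unimodular, and every noncompact connected semisimple Lie group with finite center is an example. The group $G$ acts on the flag manifold $B$ of the quotient. The functions $b,\psi,\psi_\alpha,\Xi_r$ and the subgroup $K$ are pulled back to $G$. Giving the quotient the image of Haar measure shows that Theorems 4.2 and 4.3 hold on $G$.

Let $L_gf(x)=f(g^{-1}x)$, so that $f_1*f_2=\int f_1(g)L_gf_2\,dg$. For a pdf $f$ on $G$, let $\tilde f$ be the density of its image under the submersion that sends $x\in G$ to $x\eta_0\in B$, where $\eta_0$ is fixed. This map commutes with left shifts, so
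\begin{equation}\label{dp}
D_\alpha(L_gf\,\|\,f')\ge D_\alpha(g\cdot\tilde f\,\|\,\tilde f').
\end{equation}

Finite entropy means that $f|\log f|$ is integrable. If $S(f_2)$ is finite, Jensen's inequality shows that the positive part of $(f_1*f_2)\log(f_1*f_2)$ is integrable. Fubini's theorem then gives the identity behind (\ref{old}),
\begin{equation}\label{gain}
S(f_1*f_2)-S(f_2)=\int_Gf_1(g)\,D_1(L_gf_2\,\|\,f_1*f_2)\,dg,
\end{equation}
in which both sides may be $+\infty$. We also use Gibbs' inequality, valid for measurable $T\ge0$:
\begin{equation}\label{gibbs}
S(f)\le\int_GfT\,dg+\log\int_Ge^{-T}dg.
\end{equation}

\subsection{The Optimal Inequality}

Since $e^{-\psi}\le\Xi^2$, (A) shows that $Z(s)$ is finite for all $s>1$. Put
$$\gamma_s=\frac{e^{-s\psi}}{Z(s)},\qquad M(s)=\int_G\gamma_s\psi\,dg,\qquad\mbox{so that}\quad S(\gamma_s)=sM(s)+\log Z(s).$$
The derivative of $S(\gamma_s)$ is $-s$ times the variance of $\psi$ under $\gamma_s$, and so is negative. Laplace's method gives $Z(s)\sim zs^{-d/2}$ for some $z>0$, and $M(s)\sim d/(2s)$, as $s\to\infty$. Hence $S(\gamma_s)$ decreases continuously to $-\infty$.

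\thm{5.1} Let $s_0$ be as in Theorem 4.3. For $s\ge s_0$ and all pdfs $f_1,f_2$ of finite entropy on $G$,
\begin{equation}\label{thm}
S(f_1*f_2)\ge S(f_2)+\frac{S(f_1)-\log Z(s)}{s},
\end{equation}
and $Z(s)$ cannot be replaced by a smaller number. For every $a\le a_0:=S(\gamma_{s_0})$,
\begin{equation}\label{exact}
\Gamma_G(a)=M(s),\qquad\mbox{where $s\ge s_0$ is determined by }S(\gamma_s)=a.
\end{equation}
The infimum defining $\Gamma_G(a)$ is approached with $f_1=\gamma_s$ and with $f_2$ running through convolution powers of $\gamma_s$.

\pf Let $p=\tilde f_2$, let $q$ be the image of $f_1*f_2$ on $B$, and let $D(g)=D_1(g\cdot p\|q)$. By (\ref{dp}) and (\ref{gain}),
\begin{equation}\label{red}
S(f_1*f_2)-S(f_2)\ge\int_Gf_1D\,dg.
\end{equation}
Apply (\ref{gibbs}) with $T=sD$, and bound $\int e^{-sD}dg$ by $Z(s)$ using Theorem 4.3. This gives (\ref{thm}). If $S(f_1)=S(\gamma_s)$, the gain in (\ref{thm}) equals $M(s)$, and so $\Gamma_G(a)\ge M(s)$.

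For the converse, let $f$ be any $K$-bi-invariant pdf with finite entropy and with $\int f\psi\,dg<\infty$. By (\ref{coc}),
$$\int_K\psi(gkh)\,dk=\psi(g)+\psi(h).$$
The $n$-fold convolution $f^{*n}$ therefore satisfies $\int f^{*n}\psi\,dg=n\int f\psi\,dg$. For each $s'>1$, (\ref{gibbs}) gives
$$S(f)\le S(f^{*n})\le s'n\int_Gf\psi\,dg+\log Z(s').$$
Divide by $n$, let $n\to\infty$, and then let $s'\downarrow1$. It follows that
\begin{equation}\label{conv}
\liminf_{n\to\infty}\big[S(f*f^{*n})-S(f^{*n})\big]\le\limsup_{n\to\infty}\frac{S(f^{*n})}{n}\le\int_Gf\psi\,dg.
\end{equation}
Taking $f=\gamma_s$ proves (\ref{exact}) and the optimality of $Z(s)$. \qed

In particular, $\Gamma_G(a)\sim\frac{d}{2e}z^{-2/d}e^{2a/d}$ as $a\to-\infty$. Iterating (\ref{thm}) and using (\ref{conv}) also solves an extremal problem for random walks. Among all step densities $f$ with a given entropy $a\le a_0$, the entropy rate $\liminf_nS(f^{*n})/n$ is least for $\gamma_s$, and its least value is $M(s)$.

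\subsection{Prescribing the Distribution of the Values of $f_1$}

The level sets of $\psi$ have measure zero, by analyticity. So each pdf $f$ has a rearrangement $f^\#$: the nonincreasing function of $\psi$ whose superlevel sets have the same measures as those of $f$. Let $v_0=|\{\psi<t_0\}|$.

\thm{5.2} If $f_1$ and $f_2$ have finite entropy and $|\{f_1>0\}|\le v_0$, then
$$S(f_1*f_2)\ge S(f_2)+\int_Gf_1^\#\psi\,dg.$$
When $f_1=f_1^\#$, the added term cannot be replaced by a larger number independent of $f_2$.

\pf Let $D$ be as in (\ref{red}). Given a set $E$ with $0<|E|\le v_0$, choose $t\le t_0$ with $|\{\psi<t\}|=|E|$. Theorem 4.2 gives
$$\int_ED\,dg\ge t|E|-\int_G(t-D)_+dg\ge t|E|-\int_G(t-\psi)_+dg=\int_{\{\psi<t\}}\psi\,dg.$$
Apply this to $E=\{f_1>y\}$, integrate over $y>0$, and use (\ref{red}). The last assertion follows from (\ref{conv}). \qed

\subsection{Two Special Cases}

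For $SL(2,\IR)$ with the normalization of Section \ref{ex}, $M(s)=1/(s-1)$. So for $a\le a_0$ the number $\Gamma=\Gamma_G(a)$ is the positive solution of
$$\Gamma+\log\Gamma=a-1.$$
For $SL(n,\IC)$, the optimal densities in the range $a\le a_0$ are proportional to
$$\exp\Big(-2s\sum_{i<j}(x_i-x_j)\coth(x_i-x_j)\Big),$$
where the $e^{x_i}$ are the singular values.

\subsection{The Optimal Kunze-Stein Constant}

The orders $\alpha<1$ give the corresponding result for Lebesgue norms.

\thm{5.3} Let $1<r\le2$ and $s_0r'\le m<\infty$, and let $m'$ be the exponent conjugate to $m$. Then
$$\|f*u\|_{L^r(G)}\le\|\Xi_r\|_{L^m(G)}\,\|f\|_{L^{m'}(G)}\,\|u\|_{L^r(G)}$$
for all $f$ and $u$, and the constant $\|\Xi_r\|_{L^m(G)}$ is optimal.

\pf Put $\alpha=1/r$ and $\beta=1/r'$, so that $\Xi_r=e^{-\beta\psi_\alpha}$. Let $u\in L^r(G)$ and $v\in L^{r'}(G)$ be nonnegative unit vectors. Let $p,q$ be the images on $B$ of the pdfs $u^r,v^{r'}$. By (\ref{dp}),
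$$\int_G(L_gu)\,v\,dx=e^{-\beta D_\alpha(L_gu^r\|v^{r'})}\le e^{-\beta D_\alpha(g\cdot p\|q)}.$$
By Theorem 4.3 with $s=\beta m$, this function of $g$ has $L^m$ norm at most $\|\Xi_r\|_{L^m}$. H\"older's inequality and duality give the bound.

For $f=\Xi_r^{m-1}$, (D) shows that the norm of $u\mapsto f*u$ is at least $\int\Xi_r^m\,dg=\|\Xi_r\|_{L^m}\|f\|_{L^{m'}}$. Here (D) is applied on the quotient group, whose functions lift isometrically to $G$. \qed

\section{Groups on Which No Gain Is Guaranteed}\label{other}

A connected Lie group $G$ has a largest closed amenable normal subgroup $G_a$. The quotient $G/G_a$ is either trivial or semisimple with trivial center and no compact factors. If $G$ is noncompact and $G_a$ is compact, Section \ref{main} applies. In every other case it turns out that (\ref{old}) admits no improvement of the kind considered here. Examples are the rotation groups, the Euclidean motion groups, the Heisenberg group, and the universal cover of $SL(2,\IR)$.

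\thm{6.1} Let $G$ be a connected unimodular Lie group. If $G_a$ is noncompact, then $\Gamma_G(a)=0$ for all real $a$. If $G$ is compact, then $\Gamma_G(a)=0$ for every attainable value $a$. In all other cases $\Gamma_G(a)$ is given by (\ref{exact}) for $a\le a_0$.

\pf For compact $G$, take $f_2$ constant. It remains to treat noncompact $G_a$.

Fix $a$ and $\epsilon>0$. Choose compact neighborhoods $V$ and $U_0$ of the identity with $|U_0V|\le e^\epsilon|V|$. Choose an integer $n$ and a measurable set $U\subseteq U_0$ with $n|U|=e^a$. Since $G_a$ is closed and noncompact, it contains points $l_1,\dots,l_n$ for which the sets $l_iU_0$ are disjoint. Let $f_U$ and $f_V$ be the uniform pdfs on $U$ and $V$, and put
$$f_1=\frac1n\sum_iL_{l_i}f_U,\qquad w=f_U*f_V.$$
Then $S(f_1)=a$, and $S(w)\le\log|U_0V|\le S(f_V)+\epsilon$.

The elements $x^{-1}l_ix$ with $x\in U_0V$ form a compact subset of $G_a$. By Reiter's characterization of amenability \cite[Appendix G]{BHV}, there is a compactly supported probability measure $\mu$ on $G_a$ that each of them moves, by left shift, at most $\epsilon/n$ in total variation norm. Put $f_2=f_V*\mu$. All the pdfs involved are bounded and compactly supported.

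Convolution on the right with $\mu$ does not increase divergence. So (\ref{gain}) gives
$$S(w*\mu)-S(f_2)\le S(w)-S(f_V)\le\epsilon.$$
Let $h_i=L_{l_i}(w*\mu)$ and $h=\frac1n\sum_ih_i=f_1*f_2$. Writing $l_ix=x(x^{-1}l_ix)$ shows that $\|h_i-w*\mu\|_1\le\epsilon/n$, and hence that $\|h_i-h\|_1\le2\epsilon/n$. Since $|h_i-h|\le nh$,
$$S(h)-S(w*\mu)=\frac1n\sum_iD_1(h_i\|h)\le\frac1n\sum_i\int_G\frac{(h_i-h)^2}{h}\,dg\le\sum_i\|h_i-h\|_1\le2\epsilon.$$
Thus $S(f_1*f_2)-S(f_2)\le3\epsilon$. Together with (\ref{old}), this gives $\Gamma_G(a)=0$. \qed

\section{Conclusions}

The increase of entropy under convolution has been given its optimal quantitative form, on every connected unimodular Lie group, for factors whose entropy lies below a threshold. A positive gain is guaranteed exactly when the group is noncompact and has no noncompact closed amenable normal subgroup. In that case the gain is computed from the single function $\psi$, in any rank. The R\'enyi version of the argument identifies the optimal Kunze-Stein constant for large $m$.

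Two questions are left open. One is to find an explicit value of $s_0$, which the compactness argument of Theorem 3.3 does not supply. The other is whether (\ref{thm}) holds on all these groups throughout the range $s>1$, where $Z(s)$ is finite. The estimate (\ref{conv}) shows that no smaller constant is possible anywhere in that range.

\end{document}
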